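# The Price of Determinism in Label Ranking

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much accuracy can be lost when a randomized label ranking function, such as the one produced by cross-validation, is replaced by a deterministic one. The *price* of a cost function is the least factor $\rho$ such that every distribution over rankings can be replaced by a single ranking whose cost is at most $\rho$ times the expected cost, for all labels at once. For the rank loss with binary judgments, the price is known to be 2. We show that it remains 2 for any number of relevance grades, and that $2+\eta$ is attainable in polynomial time. Top-weighted measures behave differently. With $A$ alternatives, the price of average precision is $\ln A+O(1)$, and it is attained by sorting on a clipped geometric mean of the ranks. For every position-discounted cost we give the price exactly. It is asymptotic to $\ln^2A/\ln 2$ for NDCG, and it equals 2 only for linear discounts.

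## 1 Introduction

This paper studies the passage from randomized to deterministic label ranking functions. Randomized functions are convenient in theory, because the risk of a random choice among $K$ cross-validation (CV) rankers is easy to bound. An Information Retrieval system, however, is usually expected to return one list per query.

Amini et al. [2], extending an idea of Kääriäinen [12], connect the two through a divergence, defined as the largest difference in cost between two rankings over all labels. The same quantity was later used to compare retrieval systems [16], and disagreement bounds of this kind remain in use [5]. The risk of a deterministic ranker is at most that of the CV ranker plus their expected divergence, and the sampling strategy of [2] tries to drive the second term down. If this term vanished, the deterministic ranker would be as good as the randomized one. But it can stay near $1/2$ for every deterministic ranker, even when the CV ranker makes no error. We therefore ask: *how close to a randomized ranker can a deterministic one always be, whatever the labels are?*

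In classification the answer is a factor 2, attained by the majority vote. For ranking, two kinds of results are available. (a) For the rank loss with binary judgments, Balcan et al. [4] obtain the factor 2, either from a minimum feedback arc set or by sorting on the number of wins. (b) When labels are total orders, the triangle inequality turns an approximation algorithm for feedback arc set [6,13] into a constant factor. As noted in [4], this fails for labels with ties, since the optimum may be large on pairs that the label ignores. Ailon and Mohri [1] handle graded and weighted losses, but their output is randomized. Expected position discounts can be reproduced exactly by mixing $A$ rankings [15], which again requires randomness. We know of no earlier determination of the best deterministic factor for graded labels, NDCG or average precision.

We define this factor in section 2. In section 3 we establish the following values.

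| Cost | Labels | Price | Deterministic ranking |
|---|---|---|---|
| rank loss | graded | $2$ | Kemeny order ($2+\eta$ in polynomial time) |
| weighted pairwise loss | weights obeying the triangle inequality | at most $12$ | sort by median rank |
| any discounted cost | binary or graded | formula (3) | sort by mean discount |
| $1-{}$NDCG | binary or graded | $(1+o(1))\ln^2A/\ln2$ | sort by mean discount |
| $1-{}$average precision | binary | $\ln A+O(1)$ | sort by clipped geometric mean |

Finally, in section 4, we derive risk bounds for deterministic rankers built from CV sets and show how the price depends on $K$.

## 2 Notation

The alternatives are $1,\dots,A$, with $A\ge2$. A ranking is a permutation $\sigma$, and $i$ precedes $j$ when $\sigma(i)<\sigma(j)$. On a given instance, a randomized ranking function $\bar f_\Theta$ returns a random permutation $\tau$. For a cost $c\ge 0$ and a distribution $\mathcal D$ of labeled instances, $\epsilon(\cdot)$ denotes the true risk. We write $H_r=\sum_{t\le r}1/t$, $x_+=\max(x,0)$ and $x_-=\max(-x,0)$.

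**Definition 1 (Price).** *The price $\rho(c)$ is the least $\rho$ such that, for every distribution of $\tau$, some permutation $\sigma$ satisfies*
$$c(\sigma,\ell)\le\rho\,\mathbb E\,c(\tau,\ell)\qquad\text{for all labels }\ell. \tag{1}$$

Choosing such a $\sigma$ on each instance gives a deterministic $\bar f$ with $\epsilon(\bar f)\le\rho(c)\,\epsilon(\bar f_\Theta)$ for every $\mathcal D$. Point masses $\mathcal D$ show that no smaller constant has this property.

A normalization that depends only on the label cancels in (1), so we use unnormalized costs. A graded label is a vector $\ell\in\mathbb R_+^A$, and a binary label is a set $S$ of relevant alternatives. The *rank loss* is
$$c_R(\sigma,\ell)=\#\{(i,j):\sigma(i)<\sigma(j),\ \ell_i<\ell_j\}.$$
For a nonconstant discount $w_1\ge\dots\ge w_A$, the *discounted cost* is
$$c_w(\sigma,\ell)=\max_\pi\sum_i\ell_iw_{\pi(i)}-\sum_i\ell_iw_{\sigma(i)}.$$
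Up to normalization, $w_r=1/\log_2(1+r)$ gives $1-\mathrm{NDCG}$, and $w_r=\mathbb I[r\le k]$ gives the shortfall of precision at $k$ from its best value. If the $s\ge 1$ relevant alternatives have ranks $r_1<\dots<r_s$, the *average precision cost* is
$$c_{AP}(\sigma,S)=\sum_{t=1}^s\Big(1-\frac t{r_t}\Big)=s\,(1-\mathrm{AP}).$$
Equivalently, each pair $(j,i)$ in which an irrelevant $j$ precedes a relevant $i$ has weight $1/\sigma(i)$, and $c_{AP}$ is the total weight of these misordered pairs.

The divergence of [2] is $d_c(\sigma,\sigma')=\max_\ell[c(\sigma,\ell)-c(\sigma',\ell)]$, and it obeys the triangle inequality. For the normalized binary rank loss it is also symmetric, since complementing a label turns $c$ into $1-c$. Take two rankings that put the only relevant alternative first and list the others in opposite orders. Both have loss 0, but their divergence is at least $(A-2)/(A-1)$. Every $\sigma$ therefore has mean divergence at least half of this value from them, as claimed in the introduction.

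## 3 Derandomization Strategies

In this section, we treat in turn pairwise costs, discounted costs and average precision. Each requires its own way of choosing $\sigma$.

### 3.1 Pairwise Costs

Let $p_{ij}=\mathbb P(\tau(i)<\tau(j))$ and $\Phi(\sigma)=\sum_{\sigma(i)<\sigma(j)}p_{ji}$. A minimizer of $\Phi$ is a Kemeny order, and finding one is NP-hard. We use instead the following known result.

**Theorem 2 ([3,9], in the deterministic form used in [13]).** *For each fixed $\gamma>0$, there is a polynomial-time algorithm which, given weights $p_{ij}\in[0,1]$ with $p_{ij}+p_{ji}=1$ on $N$ alternatives, returns an order whose value of $\Phi$ is within $\gamma N^2$ of the minimum.*

**Algorithm 1.** Local search for the rank loss

**Input:** $K$ equally likely rankings and an accuracy $\gamma\in(0,1]$.

**Initialize:** let $\sigma$ be any ranking.

**repeat**
- Remove one alternative and reinsert it elsewhere, if some such move decreases $\Phi$.
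- Reorder a block of consecutive positions using Theorem 2, if for some block this decreases $\Phi$.

**until** neither move applies.

**Output:** $\sigma$.

Each move decreases $\Phi$ by at least $1/K$, so the running time is polynomial in $A$ and $K$ for fixed $\gamma$. The two moves, and the idea of charging errors to the total displacement, come from Kenyon-Mathieu and Schudy [13]. We need a guarantee relative to the distance from each competing order, rather than to the optimum, and we prove it directly.

**Lemma 3.** *Let $\sigma$ be the output of Algorithm 1. If a ranking $\pi$ disagrees with $\sigma$ on exactly $b$ pairs, then $\Phi(\sigma)-\Phi(\pi)\le52\gamma^{1/3}b$.*

**Proof:** Relabel so that $\sigma$ is the identity. The gain $G(\pi)=\Phi(\sigma)-\Phi(\pi)$ is the sum of $1-2p_{uv}\in[-1,1]$ over the pairs $u<v$ inverted by $\pi$.

The *segment* of $v$ is the closed interval with endpoints $v$ and $\pi(v)$. For each gap $t\in\{0,\dots,A\}$, let $N_t$ be the number of segments containing $t+\frac12$. Then $|N_t-N_{t-1}|\le2$, and by [7],
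$$D:=\sum_tN_t=\sum_v|\pi(v)-v|\le2b.$$

*Cutting into blocks.* Let $R=\gamma^{-2/3}$. Every gap with $N_t=0$ is a cut. For the other gaps, lay half-open intervals of lengths $1/N_t$ end to end, in order. Make $t$ a cut if its interval meets a uniformly shifted grid of spacing $R$. This has probability at most $1/(RN_t)$, so for some shift
$$Q:=\sum_{\text{cuts }t}N_t^2\le D/R.$$
The cuts divide the positions into blocks. For a block $I$, let $D_I$ and $M_I$ be the sum and the maximum of $N_t$ over its interior gaps, both being zero if $|I|=1$. Let $E_I$ be the sum of $N_t$ over its two bounding cuts.

The interior gaps satisfy $\sum1/N_t\le R$, so $(|I|-1)^2\le RD_I$ by Cauchy–Schwarz. Since $N_t^2-N_{t-1}^2\le4N_t$, the value $M_I^2$ is at most $4D_I$ plus the square of $N_t$ at the left cut of $I$. Hence
$$\sum_{|I|\ge2}|I|^2\le4RD,\qquad\sum_IE_I^2\le4Q\le \frac{4D}R,\qquad\sum_IM_I^2\le Q+4D\le5D. \tag{2}$$

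*Test moves.* Call $v$ a *traveller* if $v$ and $\pi(v)$ lie in different blocks, and a *resident* otherwise. We apply each of the following moves separately to $\sigma$.

- For each traveller $v$, reinsert $v$ at position $\pi(v)$. The gain is at most 0.
- For each block $I$ with $|I|\ge2$, sort $I$ using the key $\pi(u)$ for a resident $u$ and the key $v$ for a traveller $v$, breaking ties arbitrarily. The gain is at most $\gamma|I|^2$.

Call a pair *regular* if the number of test moves that invert it is 1 when $\pi$ inverts it, and 0 otherwise. Two residents form a regular pair, and so do two travellers with disjoint segments. A resident $u$ and a traveller $v$ form a regular pair if the segment of $u$ contains neither $v$ nor $\pi(v)$. Indeed, no block move then inverts them, and $\pi$ does so exactly when $u$ lies in the segment of $v$.

At most $E_I$ travellers have a segment meeting $I$, and each has at most one endpoint in $I$. A resident whose segment contains such an endpoint is not fixed by $\pi$, so its segment covers an interior gap adjacent to that endpoint. There are at most $2M_I$ such residents per endpoint. Thus at most $\sum_I(E_I^2/2+2E_IM_I)$ pairs are irregular, and each contributes an error of at most 2. By (2) and Cauchy–Schwarz,
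$$G(\pi)\le4\gamma RD+\frac{4D}R+\frac{4\sqrt{20}\,D}{\sqrt R}\le26\gamma^{1/3}D\le 52\gamma^{1/3}b.\qquad\square$$

**Theorem 4.** *For graded labels, $\rho(c_R)=2$. For each fixed $\eta>0$, Algorithm 1 with a suitable $\gamma$ finds in polynomial time a ranking satisfying (1) with factor $2+\eta$.*

**Proof:** Fix $\sigma$ and $\ell$, and let $B$ be the set of pairs counted by $c_R(\sigma,\ell)$. Let $\pi$ sort the alternatives by decreasing grade, breaking ties as $\sigma$ does. It disagrees with $\sigma$ exactly on $B$, so
$$\Phi(\sigma)-\Phi(\pi)=\sum_{(i,j)\in B}(1-2p_{ij})\ge|B|-2\,\mathbb E\,c_R(\tau,\ell).$$
For a Kemeny order the left side is at most 0, which gives the factor 2. For the output of Algorithm 1, apply Lemma 3 with $52\gamma^{1/3}=\eta/(2+\eta)$.

For the lower bound, let $\tau$ put alternatives 1 and 2 in the first two positions, in random order. Given $\sigma$, declare relevant only the one of the two that $\sigma$ places later. The cost of $\sigma$ is at least 1, and the expected cost of $\tau$ is $1/2$. $\square$

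The upper bound uses only $p_{ij}\ge0$ and $p_{ij}+p_{ji}=1$. It therefore also applies to the tournament of a pairwise classifier, and extends the deterministic loss bound of [4] to any number of grades. The next proposition shows that the sorting rule of [4] does not extend in this way, and that some structure on the labels is needed.

**Proposition 5.** *(i) Let $g\ge2$ divide $A$. A rule that uses only the marginal distributions of the ranks $\tau(i)$ has factor at least $3g/(g+1)$ for the rank loss with $g$ grades. (ii) If labels are arbitrary partial orders and the cost is the number of violated pairs, the price is $A$.*

**Proof:** (i) Let $\tau$ be a uniform cyclic rotation of an order $\pi$. All marginals are uniform, so the output $\sigma$ does not depend on $\pi$. Take $\pi$ to be the reverse of $\sigma$, and cut it into $g$ decreasing grades of size $N=A/g$. Then $\sigma$ costs $N^2g(g-1)/2$. A pair at distance $t$ in $\pi$ is inverted with probability $t/A$, so $\tau$ has expected cost $N^2(g^2-1)/6$.

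(ii) This is the classical supermajority argument [10]. The arcs with $p_{ij}>1-1/A$ contain no cycle, since every ranking violates some arc of each cycle. An order extending them puts $i$ before $j$ only if $p_{ij}\ge1/A$, which gives the factor $A$. Conversely, every $\sigma$ violates one of the preferences "$i$ before $i+1$", with indices modulo $A$. A uniform rotation of the identity violates that preference with probability $1/A$. $\square$

The triangle inequality is enough structure for a constant price. Let a label be a matrix $\omega\ge0$ with $\omega_{ij}\le\omega_{ik}+\omega_{kj}$, and let $c(\sigma,\omega)=\sum_{\sigma(i)<\sigma(j)}\omega_{ij}$. This class contains the weighted losses of [1]. We use median rank aggregation [8].

**Theorem 6.** *If $\sigma$ sorts the alternatives by a median of their rank, then $c(\sigma,\omega)\le12\,\mathbb E\,c(\tau,\omega)$ for every such $\omega$.*

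**Proof:** Let $\tau'$ be an independent copy of $\tau$. Call a pair $(i,j)$ with $i\ne j$ *admissible* if $\min(\tau(i),\tau'(i))\le\max(\tau(j),\tau'(j))$. The minimum exceeds the median of $i$ with probability at most $1/4$, and the maximum is below the median of $j$ with probability at most $1/4$. So if $\sigma(i)<\sigma(j)$, the pair is admissible with probability at least $1/2$. It suffices to prove
$$\sum_{\text{admissible}}\omega_{ij}\le3\,\big(c(\tau,\omega)+c(\tau',\omega)\big).$$

The pairs in which $i$ precedes $j$ in $\tau$ or in $\tau'$ contribute at most $c(\tau,\omega)+c(\tau',\omega)$. Every other admissible pair satisfies
$$\tau(j)<\tau(i)\le\tau'(j)<\tau'(i),$$
or the same inequalities with $\tau$ and $\tau'$ exchanged. By symmetry, it remains to bound the pairs of the displayed kind by $c(\tau,\omega)+c(\tau',\omega)$.

The sets $F_t=\{v:\tau(v)\le t<\tau'(v)\}$ and $U_t=\{v:\tau'(v)\le t<\tau(v)\}$ have the same size. Put $V_{ij}=U_{\tau(i)-1}\cup U_{\tau'(j)}$. Each $k\in V_{ij}$ differs from $i$ and $j$, follows $i$ in $\tau$, and precedes $j$ in $\tau'$. Since $j\in F_{\tau(i)-1}$, the set $V_{ij}$ is nonempty, and we bound $\omega_{ij}$ by the average of $\omega_{ik}+\omega_{kj}$ over it.

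For fixed $i$, all the partners $j$ lie in $F_{\tau(i)-1}$, and $|V_{ij}|\ge|F_{\tau(i)-1}|$. So each first term $\omega_{ik}$ receives total coefficient at most 1. For fixed $j$, all the partners $i$ lie in $F_{\tau'(j)}$, so each second term $\omega_{kj}$ likewise receives total coefficient at most 1. $\square$

### 3.2 Discounted Costs

For these costs, the hardest randomized ranker is a uniform shuffle of an interval of positions. Let $\bar w_{ab}$ denote the mean of $w_a,\dots,w_b$.

**Theorem 7.** *For binary or graded labels,*
$$\rho(c_w)=\max_{a<b,\ w_a>w_b}\ \frac{w_a-w_b}{\min(w_a-\bar w_{ab},\ \bar w_{ab}-w_b)}. \tag{3}$$
*This factor is attained by sorting the alternatives by decreasing $x_i=\mathbb E\,w_{\tau(i)}$.*

**Proof:** Let $\rho\ge2$ be the right side of (3), and let $W_k=w_1+\dots+w_k$.

*Lower bound.* Let $\tau$ shuffle the alternatives $a,\dots,b$ uniformly and fix the others. The labels $\{1,\dots,a-1\}$ and $\{1,\dots,b\}$ cost nothing under $\tau$. Any $\sigma$ with a finite factor must therefore give the alternatives $a,\dots,b$ the discounts $w_a,\dots,w_b$, in some order. Among them, let $i$ receive $w_b$ and let $j$ receive $w_a$. On each of the labels $\{1,\dots,a-1\}\cup\{i\}$ and $\{1,\dots,b\}\setminus\{j\}$, the ranking $\sigma$ costs $w_a-w_b$. The expected costs of $\tau$ are $w_a-\bar w_{ab}$ and $\bar w_{ab}-w_b$ respectively.

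*Upper bound.* The cost of a graded label is the integral of the costs of its nested level sets, so we may consider a binary label $S$. Relabel so that $x_1\ge\dots\ge x_A$ and $\sigma$ is the identity. We must show that
$$W_{|S|}-\sum_{i\in S}w_i\le\rho\Big(W_{|S|}-\sum_{i\in S}x_i\Big). \tag{4}$$

The vector $x$ is a convex combination of vectors obtained by cutting the positions into blocks and averaging $w$ on each block. This fact is known (see [14]), and we recall a proof. The vector $x$ lies in the polytope defined by $\sum_ix_i=W_A$ and, for each $k<A$, by $x_k\ge x_{k+1}$ and $\sum_{i\le k}x_i\le W_k$. If $w$ is strictly decreasing, these two constraints cannot both be tight, because tightness of the second gives $x_k\ge w_k>w_{k+1}\ge x_{k+1}$. A vertex has at least $A-1$ tight inequalities, hence one for each $k$, and so it is a block average. For general $w$, apply this to $w_r-\eta r$ and let $\eta\downarrow0$.

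As (4) is affine in $x$, we may assume that $x$ is a block average. Consider a block with discounts $v_1\ge\dots\ge v_N$ that contains $k$ elements of $S$. Let $T$ and $B$ be the sums of its $k$ largest and $k$ smallest discounts. Let $\mu_l$ be the mean of $v_l,\dots,v_{N+1-l}$, and put $e_l=\frac12(v_l+v_{N+1-l})-\mu_l$. With $\kappa=\frac12-\frac1\rho$, the definition of $\rho$ gives
$$|e_l|\le\kappa(v_l-v_{N+1-l}).$$
For $k<N/2$, the identity $(N-2l)(\mu_l-\mu_{l+1})=2e_l$ yields
$$\frac{T+B}2-k\mu_1=\frac{N-2k}2(\mu_1-\mu_{k+1})=\sum_{l\le k}\frac{N-2k}{N-2l}\,e_l.$$
The left side is thus at most $\kappa(T-B)$ in absolute value. The same holds for $k=N/2$, where it vanishes. It also holds for $k>N/2$, since replacing $k$ by $N-k$ changes its sign and preserves $T-B$. Consequently $T-B\le\rho(T-k\mu_1)$ in every block.

Summing over blocks, the left side of (4) is at most $(W_{|S|}-\sum T)+\sum(T-B)$. The first term is nonnegative, so the total is at most $\rho\,(W_{|S|}-\sum k\mu_1)$, which is the right side of (4). $\square$

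**Corollary 8.** *The price $\rho(c_w)$ equals 2 if and only if $w$ is affine in the position. For precision at $k<A$, it is $1+\max(k,A-k)$. For NDCG, it is $(1+o(1))\ln^2A/\ln2$.*

**Proof:** The price is 2 exactly when $\bar w_{ab}=(w_a+w_b)/2$ on every interval, and intervals of three positions then force $w$ to be affine. For precision at $k$, an interval with $i$ ones and $j$ zeros gives the ratio $(i+j)/\min(i,j)$.

For NDCG, $w$ is convex, so the denominator in (3) is $\bar w_{ab}-w_b$. If $a>b/\ln b$, convexity bounds the ratio by $2|w'(a)|/|w'(b)|=O(\ln b)$. If $a\le b/\ln b$, averaging
$$w_r-w_b=\frac{\ln2\cdot\ln\frac{1+b}{1+r}}{\ln(1+r)\ln(1+b)}$$
gives $\bar w_{ab}-w_b\sim\ln2/\ln^2b$ as $b\to\infty$, uniformly in $a$. The numerator is at most 1, and it tends to 1 for $a=1$, $b=A$. $\square$

### 3.3 Average Precision

Average precision is not linear in the label, so the preceding argument does not apply. Moreover, an irrelevant alternative placed too high costs a logarithmic amount, whereas a relevant one placed too low costs at most 1. This suggests averaging log-ranks while clipping on one side, in the manner of Huber's estimator [11]. We define the *clipped geometric mean* $z_v$ of alternative $v$ by
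$$\mathbb E\,\min\Big(\ln\frac{\tau(v)}{z_v},\,1\Big)=0.$$
The left side is continuous and nonincreasing in $z_v$. It goes from 1 to $-\infty$ and is strictly decreasing once below 1, so the solution is unique.

**Lemma 9.** *Let $|S|=s$ and $m=s+\frac12$. For every ranking $\tau$ and every set $J$ of $q\ge1$ irrelevant alternatives,*
$$\sum_{j\in J}\Big(\ln\frac m{\tau(j)}\Big)_+\le\Big(1+\frac2{\ln(1+s/q)}\Big)c_{AP}(\tau,S).$$
*The same sum over all irrelevant alternatives is at most $4\,c_{AP}(\tau,S)$.*

**Proof:** Deleting the irrelevant alternatives outside $J$ cannot decrease the left side or increase the cost, so assume there are none. Let the $l$-th member of $J$ have rank $u_l$. It precedes the $t$-th relevant alternative exactly when $t\ge t_l:=u_l-l+1$. A $t$-th relevant alternative preceded by $e$ irrelevant ones costs $e/(t+e)$. Telescoping in $e$ gives
$$c_{AP}(\tau,S)=\sum_{l=1}^q\sum_{t=t_l}^s\frac1{t+l-1}\cdot\frac t{t+l}.$$
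For fixed $l$, the weights $1/(t+l-1)$ sum to at least $\ln\frac{s+l}{u_l}\ge(\ln\frac m{u_l})_+$. The factor $t/(t+l)$ increases with $t$, so its weighted mean over $t_l\le t\le s$ is at least its weighted mean over $1\le t\le s$. With $h=\ln(1+s/l)$, the latter is at least
$$1-\frac{s/(s+l)}h=1-\frac{1-e^{-h}}h\ge\frac h{h+2},$$
where we used $e^{-h}\ge(2-h)/(2+h)$. Since $l\le q$, the first claim follows.

For the second claim, take $J$ to be the irrelevant alternatives in the first $s$ positions, if there are any. Then $q\le s$, and $1+2/\ln2<4$. $\square$

**Theorem 10.** *There is an absolute constant $C$ such that, if $\sigma$ sorts the alternatives by increasing $z_v$, then for every nonempty $S$,*
$$c_{AP}(\sigma,S)\le(\ln|S|+C)\,\mathbb E\,c_{AP}(\tau,S).$$
*For each $1\le s<A$, no rule achieves a factor below $H_{s+1}-1$ on labels of size $s$. In particular, $\rho(c_{AP})=\ln A+O(1)$.*

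**Proof:** Fix $S$, and put $s=|S|$, $m=s+\frac12$ and $\lambda=\mathbb E\,c_{AP}(\tau,S)$. As $c_{AP}\le s$, we may assume $\lambda\le s/48$. Below, $s_0$ is a sufficiently large absolute constant.

*Step 1: scores and costs.* Define
$$X_v=\ln\frac{\tau(v)}m,\qquad y_v=\ln\frac{z_v}m,\qquad\alpha_v=\mathbb E\,(X_v)_-,\qquad\beta_v=\mathbb E\min((X_v)_+,1).$$
Lemma 9, and the inequality $\min(x,1)\le2(1-e^{-x})$ for $x\ge0$, give respectively
$$\sum_{j\notin S}\alpha_j\le4\lambda,\qquad\sum_{i\in S}\beta_i\le2\lambda. \tag{5}$$
The function $y\mapsto\mathbb E\min(X_v-y,1)$ is nonincreasing and 1-Lipschitz. It vanishes at $y_v$ and equals $\beta_v-\alpha_v$ at 0. Thus, for $\theta\ge0$,
$$y_v\ge-\theta\ \Rightarrow\ \alpha_v\le\beta_v+\theta,\qquad y_v\le\theta\ \Rightarrow\ \beta_v\le\alpha_v+\theta. \tag{6}$$
For $0\le\theta\le1$, its value at $-\theta$ is at least $\theta-\alpha_v$, and its value at $\theta$ is at most $2\beta_v-\theta$. Therefore
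$$\min((y_v)_-,1)\le\alpha_v,\qquad\min((y_v)_+,1)\le2\beta_v. \tag{7}$$

*Step 2: two counting bounds.* Let $\theta_0=\sqrt{\lambda/s}$. We claim that for $\theta\ge\theta_0$,
$$\#\{i\in S:y_i\ge-\theta\}\le31s\theta,\qquad\min\big(s,\#\{j\notin S:y_j\le\theta\}\big)\le31s\theta. \tag{8}$$
Take $q\le s$ alternatives from one of these two sets. By (5) and (6), their values of $\alpha_v+\beta_v$ sum to at most $\theta q+8\lambda$. On the other hand,
$$(X_v)_-+\min((X_v)_+,1)\ge\frac{\min(|\tau(v)-m|,s)}{3s}.$$
The $q$ ranks are distinct, and the $l$-th closest integer to $m$ is at distance at least $l/4$. Hence $q^2/(24s)\le\theta q+8s\theta^2$, which implies $q\le31s\theta$.

Next, for $\theta\ge0$, let $u(\theta)=\#\{i\in S:y_i<-\theta\}$. We have
$$\sum_v\alpha_v=\sum_{r\le s}\ln(m/r)\ge s-1-\ln s.$$
Any $u\le s$ alternatives contribute at most $u\ln(em/u)\le2\sqrt{um}$ to this sum. By (5) and (6), the relevant alternatives with $y_i\ge-\theta$ contribute at most $\theta s+2\lambda$, and the irrelevant ones contribute at most $4\lambda$. Thus
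$$2\sqrt{u(\theta)\,m}\ge(1-\theta)s-6\lambda-1-\ln s. \tag{9}$$

We now split the misordered pairs $(j,i)$ of $\sigma$ according to whether $j$ belongs to
$$J=\{j\notin S:y_j<-\tfrac12\}.$$
Every such pair has $y_j\le y_i$.

*Step 3: pairs with $j\notin J$ weigh $O(\lambda)$.* At least $u(1/2)$ alternatives precede such a $j$. For $s\ge s_0$, (9) gives $u(1/2)\ge s/128$. So for every $s$, each pair weighs at most $C_1/s$, where $C_1=\max(128,s_0)$. Also, the pairs containing a given relevant $i$ weigh at most 1 in total. We distinguish three cases.

- Suppose $-\frac12\le y_j<-\theta_0$. By (8) and (7), the pairs containing $j$ weigh at most $31C_1|y_j|\le31C_1\alpha_j$.
- Suppose $y_i>\theta_0$. By (8) and (7), the pairs containing $i$ weigh at most $\min(1,31C_1y_i)\le62C_1\beta_i$.
- Otherwise $-\theta_0\le y_j\le y_i\le\theta_0$. By (8), at most $31s\theta_0$ relevant alternatives occur, each in pairs of total weight at most $31C_1\theta_0$. These pairs weigh at most $961C_1\lambda$.

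By (5), the three cases sum to $O(\lambda)$.

*Step 4: pairs with $j\in J$ weigh at most $(\ln s+O(1))\lambda$.* Let $L$ be their total weight. Assume $q=|J|\ge1$, and put $h=\ln(1+s/q)$. By (7), $\alpha_j\ge\frac12$ on $J$. Together with Lemma 9, this gives
$$\frac q2\le\sum_{j\in J}\alpha_j\le\Big(1+\frac2h\Big)\lambda. \tag{10}$$
The $t$-th relevant alternative contributes at most $q/(t+q)$ to $L$. Hence
$$L\le qh\le2(h+2)\lambda.$$
The last bound suffices if $s<s_0$ or $q\ge\sqrt s$. The bound $L\le qh$ suffices if $q\le\lambda$.

It remains to treat $s\ge s_0$ and $\lambda<q<\sqrt s$. Take $\theta=1-1/\ln s$. By (9), $u(\theta)\ge2\sqrt s$. If $j\in J$ is preceded by $u$ relevant alternatives, its pairs weigh at most $\sum_{t=u+1}^s\frac1{t+1}\le\ln\frac{s+1}{u+1}$.

- If $y_j\ge-\theta$, then $u\ge u(\theta)$, and this weight is at most $\frac12\ln s\le\alpha_j\ln s$.
- If $y_j<-\theta$, then $\alpha_j\ge\theta$ by (7), and this weight is at most $\alpha_j\ln(s+1)/\theta$.

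Since $h\ge\frac12\ln s$, (10) now gives
$$L\le\frac{\ln(s+1)}{1-1/\ln s}\Big(1+\frac4{\ln s}\Big)\lambda=(\ln s+O(1))\lambda.$$

*Step 5: lower bound.* Let $\tau$ shuffle the first $s+1$ alternatives uniformly and fix the others. Given $\sigma$, let $j$ be the one among these $s+1$ that $\sigma$ places first, and let $S$ consist of the other $s$. Then $c_{AP}(\sigma,S)\ge H_{s+1}-1$, whereas
$$\mathbb E\,c_{AP}(\tau,S)=\mathbb E\,[H_{s+1}-H_{\tau(j)}]=\frac1{s+1}\sum_{r=2}^{s+1}\frac{r-1}r<1.\qquad\square$$

The ranking in Theorem 10 does not depend on $s$. It is therefore optimal up to an additive constant for every number of relevant alternatives at once, and its guarantee does not depend on the size of the collection.

## 4 Application to Cross-Validation

Let $Z_1,\dots,Z_K$ be equal folds of $n$ i.i.d. labeled examples. Let $\bar f_j$ be trained without $Z_j$, and let $\hat\epsilon_{Z_j}(\bar f_j)$ be its empirical risk on that fold. The CV ranker $\bar f_K^{cv}$ chooses uniformly among the $\bar f_j$.

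**Corollary 11.** *Let $c$ be normalized to $[0,1]$, and let $\bar f$ apply to $\bar f_K^{cv}$, on each instance, a rule satisfying (1) with factor $\rho$. With probability at least $1-\delta$,*
$$\epsilon(\bar f)\le\rho\left(\frac1K\sum_{j=1}^K\hat\epsilon_{Z_j}(\bar f_j)+\sqrt{\frac K{2n}\ln\frac K\delta}\right).$$

**Proof:** By Hoeffding's inequality on each fold and a union bound, the expression in parentheses bounds $\epsilon(\bar f_K^{cv})$ with this probability [2, Lemma 4]. Integrating (1) gives the result. $\square$

This bound uses no unlabeled data. It complements the additive bound of [2], which is the better of the two when the divergence is small compared with the CV risk.

Now let $\rho_K(c)$ be the price when $\tau$ is uniform over a list of $K$ rankings. Returning any one of them gives the factor $K$, so $\rho_K(c)\le\min(K,\rho(c))$. For the costs of sections 3.2 and 3.3, this is nearly tight.

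**Proposition 12.** *For every $K$, $A$ and $w$,*
$$\frac1{\rho_K(c_w)}\le\frac1K+\frac1{\rho(c_w)},\qquad\frac1{\rho_K(c_{AP})}\le\frac1K+\frac1{H_A-1}.$$

**Proof:** In the lower bounds of Theorems 7 and 10, replace the uniform shuffle of $N$ positions by the $K$ rotations by $\lfloor lN/K\rfloor$, for $0\le l<K$. At most $\lceil tK/N\rceil$ of them put a given alternative among the first $t$ of these positions, and the same holds for the last $t$. These probabilities thus exceed their uniform values by at most $1/K$.

For each label used in those proofs, the cost of $\tau$ is a monotone function of the rank of a single alternative. Its range has length $w_a-w_b$ in Theorem 7, and $H_A-1$ in Theorem 10 with $s=A-1$. The expected cost therefore increases by at most that length divided by $K$. The lower bounds on the cost of $\sigma$ are unchanged. $\square$

In particular, for fixed $K$ and $A\to\infty$, the prices of NDCG and average precision both tend to $K$. On large collections, no aggregation of the CV rankers has an asymptotically better worst-case factor than keeping one of them. For the graded rank loss, the factor stays at most 2 for every $K$.

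## 5 Conclusion

We asked how well a deterministic ranker can follow a randomized one when the labels are unknown. The answer depends on the cost. (1) The factor 2 of the majority vote holds for the rank loss with any number of grades, and it can be approached in polynomial time. (2) Among discounted costs it holds only for linear discounts, and the price of NDCG grows as $\ln^2A$. (3) The price of average precision is the logarithm of the number of relevant alternatives, up to an additive constant.

The main limitation is that these are worst-case factors, and we have not measured them on retrieval data. Three questions also remain open. We do not know whether the factor 2 itself can be reached in polynomial time for graded labels. The constant 12 of Theorem 6 is not claimed to be optimal. Finally, our additive constant for average precision is large, and we do not know whether the uniform shuffle is exactly the worst case for that cost, as a shuffle of an interval is for every discounted cost.

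## References

1. N. Ailon and M. Mohri. An efficient reduction of ranking to classification. In *Proc. of COLT*, 2008.
2. M. Amini, N. Usunier, F. Laviolette, A. Lacasse, and P. Gallinari. A selective sampling strategy for label ranking. In *Proc. of ECML*, 2006.
3. S. Arora, A. Frieze, and H. Kaplan. A new rounding procedure for the assignment problem with applications to dense graph arrangement problems. *Mathematical Programming*, 92, 2002.
4. M.-F. Balcan, N. Bansal, A. Beygelzimer, D. Coppersmith, J. Langford, and G. Sorkin. Robust reductions from ranking to classification. *Machine Learning*, 72, 2008.
5. M. Bazinet, V. Zantedeschi, and P. Germain. Bound to disagree: generalization bounds via certifiable surrogates. arXiv:2602.23128, 2026.
6. D. Coppersmith, L. Fleischer, and A. Rudra. Ordering by weighted number of wins gives a good ranking for weighted tournaments. In *Proc. of SODA*, 2006.
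7. P. Diaconis and R. Graham. Spearman's footrule as a measure of disarray. *Journal of the Royal Statistical Society B*, 39, 1977.
8. R. Fagin, R. Kumar, and D. Sivakumar. Efficient similarity search and classification via rank aggregation. In *Proc. of SIGMOD*, 2003.
9. A. Frieze and R. Kannan. Quick approximation to matrices and applications. *Combinatorica*, 19, 1999.
10. J. Greenberg. Consistent majority rules over compact sets of alternatives. *Econometrica*, 47, 1979.
11. P. Huber. Robust estimation of a location parameter. *Annals of Mathematical Statistics*, 35, 1964.
12. M. Kääriäinen. Generalization error bounds using unlabeled data. In *Proc. of COLT*, 2005.
13. C. Kenyon-Mathieu and W. Schudy. How to rank with few errors. In *Proc. of STOC*, 2007.
14. A. Kleiner, B. Moldovanu, and P. Strack. Extreme points and majorization: economic applications. *Econometrica*, 89, 2021.
15. T. Kletti, J.-M. Renders, and P. Loiseau. Introducing the Expohedron for efficient Pareto-optimal fairness-utility amortizations in repeated rankings. In *Proc. of WSDM*, 2022.
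16. L. Tan and C. Clarke. A family of rank similarity measures based on maximized effectiveness difference. arXiv:1408.3587, 2014.
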